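# Entropy Power Limit and Solvability of Ratio Trace Wasserstein Discriminant Analysis

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask what WDA-eig, the eigensolver for ratio trace Wasserstein Discriminant Analysis, computes when its parameter $\lambda$ is not small. As $\lambda\to\infty$ it becomes an Euler scheme, with step $1/(4\lambda)$, for an explicit flow on the Grassmannian. For one-dimensional projections, and for location–scale classes in any dimension, this flow ascends a Fisher criterion with Wasserstein displacement in the numerator and *entropy power* in the denominator. The ratio trace objective has a different limit, which ignores within-class spread. For general classes there is no criterion in any projection dimension $p\ge2$: the iteration can fail to converge from nearly every start. Finally, for each $\lambda>0$, the nonlinear eigenproblem in $\mathbb R^d$ is solvable for all nondegenerate data if and only if $p(d-p)$ is even.

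## 1 Introduction

Wasserstein Discriminant Analysis (WDA) [7] replaces the scatter matrices of Fisher Discriminant Analysis (FDA) by matrices $C_b(P)$ and $C_w(P)$ weighted by entropic transport plans between the projected classes. At $\lambda=0$ it reduces to FDA, and larger $\lambda$ makes it more local. Liu, Cai, Chen and Li [13] proposed a ratio trace objective for WDA. Their algorithm, **WDA-eig**, applies the self-consistent field (SCF) iteration to $C_b(P)P=C_w(P)P\Lambda$.

Their convergence theorem requires Lipschitz constants that are small relative to an eigenvalue gap, which they justify for small $\lambda$. They observe slower convergence as $\lambda$ grows. The general SCF literature gives existence under similar smallness conditions [4], sharp local rates at a given solution [2], and global convergence for a class of problems with a known objective [3]. Roh, Bai and Li [17], who develop a different iteration for WDA, point out that no quantitative link is known between the eigenproblem of [13] and its objective.

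This paper determines what the iteration does for large $\lambda$, and when its equation can be solved at all. First, we identify the limiting dynamics for all classes with finite variance and Fisher information. Second, we find the criterion behind these dynamics in two general settings and deduce convergence guarantees with no smallness or gap assumption. Third, we show that no criterion exists in general, and classify the dimensions in which a solution is guaranteed.

One ingredient is the known fact that entropic self-transport recovers the score function [18, 14, 1]; see [15] for distinct marginals and [6] for the expansion of the cost. We need it uniformly over projections, and prove that version directly. The proof uses a resolvent that also arises when the Schrödinger system is linearized [12]. Entropy has long served as a projection index by design [10, 19], whereas here it emerges from the eigensolver.

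**Notations.** Let $1\le p<d$, and let $\mathbb G$ be the Grassmannian of $p$-planes in $\mathbb R^d$. We represent a plane by an orthonormal basis $P$, complete it to an orthogonal matrix $[P,Q]$, and put $\Pi=PP^T$. Blocks are written $M_{11}=P^TMP$, $M_{21}=Q^TMP$, and so on. A matrix $Z\in\mathbb R^{(d-p)\times p}$ represents the tangent vector of $s\mapsto\operatorname{span}(P+sQZ)$, with the Frobenius inner product.

## 2 Methodology

### 2.1 Background

The classes are probability measures $\mu_1,\dots,\mu_N$, $N\ge2$, with finite second moments. We assume throughout that they are *nondegenerate*: their average covariance $\bar\Sigma$ is positive definite. Let

$$F^{cc'}_\lambda(P)=\min_T\ \lambda\,\mathbb E_T|P^T(X-X')|^2+\mathrm{KL}(T\,|\,\mu_c\otimes\mu_{c'}),$$

where $T$ ranges over couplings. Let $C^{cc'}(P)=\mathbb E(X-X')(X-X')^T$ under the minimizer, and put

$$C_b=\operatorname{avg}_{c<c'}C^{cc'},\qquad C_w=\operatorname{avg}_cC^{cc}.$$

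For empirical measures these are the matrices of [13], up to constant factors. The optimal plans are equivalent to the product measures, so both matrices are positive definite.

The optimal plan is weakly continuous under weak convergence of the marginals and locally uniform convergence of the cost [9, Theorem 1.4]. Hence $C^{cc'}$ is jointly continuous in $P$ and in the marginals, for the 2-Wasserstein distance $\mathcal W_2$.

A step of WDA-eig sends $P$ to the eigenspace $P^+$ of the $p$ largest eigenvalues of the pencil $(C_b(P),C_w(P))$. We call $P$ a *solution* if

$$C_b(P)P=C_w(P)P\Lambda\tag{1}$$

for some $p\times p$ matrix $\Lambda$. It is *dominant* if $\Lambda$ carries the $p$ largest eigenvalues. By continuity, the iteration can converge only to a solution. Writing $W=C_w$ and $\Delta=C_b-C_w$, the solutions are the zeros of the continuous tangent field

$$\Delta_{21}-W_{21}W_{11}^{-1}\Delta_{11}.\tag{2}$$

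The objective of [13], taken over orthonormal $P$ as in the algorithm, is $J_{rt}(P)=\operatorname{tr}[P^TC_bP\,(P^TC_wP)^{-1}]$.

### 2.2 The Limiting Vector Field

**A1:** Each $\mu_c$ has a weakly differentiable density $f_c$ with $\int|\nabla f_c|^2/f_c<\infty$.

Let $X^c\sim\mu_c$, and couple each pair of classes so that $(P^TX^c,P^TX^{c'})$ is $\mathcal W_2$-optimal. Define

$$B(P)=\operatorname{avg}_{c<c'}\mathbb E\big[(X^c-X^{c'})(X^c-X^{c'})^T\big]P,\qquad B_1=P^TB,\quad B_2=Q^TB.$$

Lemma 2 shows that $B$ does not depend on the choice of couplings. We also need:

- $w(P)=\operatorname{tr}B_1$, the average squared Wasserstein distance between projected classes;
- $h(P)$, the average differential entropy of the $P^TX^c$;
- $R(P)=\operatorname{avg}_c\mathbb E\operatorname{Cov}(Q^TX^c\mid P^TX^c)$, which is positive definite because the classes have densities.

On $\mathbb G_+=\{P:B_1\succ0\}$, put

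$$V=R^{-1}\big(B_2B_1^{-1}-\operatorname{grad}h\big),\qquad \Psi=\tfrac12\log\det B_1-h.$$

For $p=1$, the set $\mathbb G_+$ consists of all directions along which the classes are not identical. In that case $e^{2\Psi}=w/e^{2h}$ is, up to a constant, the squared Wasserstein distance divided by the geometric mean of the entropy powers.

## 3 Analysis

Proofs follow the references. Throughout, $\tau=1/(4\lambda)$.

### 3.1 Convergence for Large $\lambda$

**Theorem 1. (Limiting Dynamics)** *Assume A1. Then $w$ and $h$ are $C^1$, and $V$ is continuous on the open set $\mathbb G_+$. Let $\mathcal S\subset\mathbb G_+$ be compact. For all large $\lambda$ and all $P\in\mathcal S$, the $p$th and $(p+1)$st eigenvalues of the pencil are distinct, and*

$$P^+=\operatorname{span}\big(P+\tau\,QV_\lambda(P)\big),\qquad \sup_{\mathcal S}\|V_\lambda-V\|\to0\quad(\lambda\to\infty).$$

*Every solution in $\mathcal S$ is then dominant. Moreover, $J_{rt}/(2\lambda)\to w$ uniformly on $\mathbb G$.*

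Thus the objective tends to the criterion of projection robust transport [16], while the algorithm retains a within-class term. The field $V$ is a gradient under the following assumption.

**A2:** Either $p=1$, or $X^c$ has the law of $m_c+s_cX^0$ for a common centered $X^0$ and scalars $s_c>0$.

**Theorem 2. (Entropy Power Criterion)** *Assume A1 and A2. Then $\Psi$ is $C^1$ and $V=R^{-1}\operatorname{grad}\Psi$. Fix a compact $\mathcal S\subset\mathbb G_+$ and $\delta>0$. For all large $\lambda$, the iterates from any $P_0\in\mathcal S$ satisfy the following.*

*(a) $\Psi$ increases at every step until $\|\operatorname{grad}\Psi\|\le\delta$. This takes at most $8\lambda\|\bar\Sigma\|(\max\Psi-\Psi(P_0))/\delta^2$ steps.*

*(b) If the critical points of $\Psi$ are isolated, the iterates eventually stay within $\delta$ of one of them.*

*(c) If the classes are Gaussian and the critical points are nondegenerate, the iterates converge to a dominant solution within $O(1/\lambda)$ of a critical point. At a local maximum, the linearized iteration has spectral radius $1-\kappa/(4\lambda)+O(\lambda^{-2})$, where $\kappa$ is the least eigenvalue of $-R^{-1}\operatorname{Hess}\Psi$.*

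Part (c) quantifies the kind of slowdown reported in [13]: the iteration count grows linearly in $\lambda$.

### 3.2 Solvability and Non-convergence

**Theorem 3. (Solvability)** *Fix $\lambda>0$. Equation (1) has a solution for every nondegenerate family of classes if and only if $p(d-p)$ is even. If $p(d-p)$ is odd, there are Gaussian classes with no solution. If also $p\ge3$, a single Gaussian family has no solution for any $\lambda>0$.*

The negative statement covers every choice of eigenvalues, so no alternative solver for (1) can repair it. Even where a solution is guaranteed, A2 cannot be dropped from Theorem 2.

**Theorem 4. (No Criterion for $p\ge2$)** *Let $d$ be even, $2\le p<d$ and $0<\eta<1$. There are centered Gaussian classes with $\mathbb G_+=\mathbb G$, and a compact $\mathcal T\subset\mathbb G$ of uniform measure at least $1-\eta$, with the following property. For all large $\lambda$, WDA-eig maps $\mathcal T$ into itself and $\mathcal T$ contains no solution.*

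For these classes no continuous function increases at every nontrivial step, since its maximizer on $\mathcal T$ would be a solution.

**Corollary 1. (Finite Samples)** *Fix a value of $\lambda$ allowed by the statement in question, and replace each class by the empirical measure of $n$ independent samples. Almost surely, for all large $n$, the conclusions on the iterates in Theorem 2(a,b) and Theorem 4 persist, and the examples of Theorem 3 still have no solution.*

## 4 Examples

Take $p=1$ and two Gaussian classes. Let $m_1,m_2$ and $\sigma_1,\sigma_2$ be their means and standard deviations along a unit vector $x$. Then

$$e^{2\Psi}\ \propto\ \frac{(m_1-m_2)^2+(\sigma_1-\sigma_2)^2}{\sigma_1\sigma_2},$$

whereas the limit $w$ of the objective is the numerator alone.

### 4.1 Equal covariances

Let the covariance be $\Sigma$ and the mean difference $u\ne0$. Then $e^{2\Psi}$ is proportional to Fisher's ratio. Formula (7) below gives $\Delta=uu^T$ and $C_wx\parallel\Sigma x$. So for every $\lambda$ the only solution in $\mathbb G_+$ is the Bayes direction $x\parallel\Sigma^{-1}u$. Theorem 2(c) applies, with $\kappa=1/(x^T\Sigma x)$.

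The maximizers of $J_{rt}$ tend instead to the direction of $u$. For $u=(1,1)$ and $\Sigma=\operatorname{diag}(s,1/s)$, Fisher's ratio is $s+1/s$ along $\Sigma^{-1}u$ and $4/(s+1/s)$ along $u$. As $s\to0$, the classification error tends to $0$ for the algorithm's direction and to $1/2$ for the objective's.

### 4.2 Equal means

Now $e^{2\Psi}\propto\sigma_1/\sigma_2+\sigma_2/\sigma_1-2$. The critical points are the generalized eigenvectors of $(\Sigma_1,\Sigma_2)$ with eigenvalue different from $1$. The same criterion therefore recovers the Fukunaga–Koontz directions [8], where FDA sees nothing.

## 5 Conclusion

For large $\lambda$, WDA-eig takes short steps along an explicit flow. Under A2 this flow ascends an entropy power version of Fisher's criterion. In general it need not ascend anything, and solvability is guaranteed exactly when $p(d-p)$ is even.

Our thresholds on $\lambda$ and $n$ are not quantitative, and $n$ is chosen after $\lambda$. Exact convergence is proved only for Gaussian classes. The counterexamples use classes close to one another, so they do not indicate how often failure occurs in practice.

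## Broader Impact

The results are theoretical, with two practical consequences. A stopping tolerance on successive subspaces should scale like $1/\lambda$, because steps shrink at that rate even far from a solution. Also, $J_{rt}$ can be a misleading way to compare projections.

## References

[1] M. Agarwal, Z. Harchaoui, G. Mulcahy, S. Pal. Langevin diffusion approximation to same marginal Schrödinger bridge. arXiv:2505.07647.

[2] Z. Bai, R.-C. Li, D. Lu. Optimal convergence rate of self-consistent field iteration for solving eigenvector-dependent nonlinear eigenvalue problems. arXiv:2009.09022.

[3] Z. Bai, D. Lu. Variational characterization of monotone nonlinear eigenvector problems and geometry of self-consistent-field iteration. arXiv:2211.05179.

[4] Y. Cai, L.-H. Zhang, Z. Bai, R.-C. Li. On an eigenvector-dependent nonlinear eigenvalue problem. *SIAM J. Matrix Anal. Appl.*, 2018.

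[5] G. Carlier, V. Duval, G. Peyré, B. Schmitzer. Convergence of entropic schemes for optimal transport and gradient flows. *SIAM J. Math. Anal.*, 2017.

[6] G. Conforti, L. Tamanini. A formula for the time derivative of the entropic cost and applications. *J. Funct. Anal.*, 2021.

[7] R. Flamary, M. Cuturi, N. Courty, A. Rakotomamonjy. Wasserstein discriminant analysis. *Mach. Learn.*, 2018.

[8] K. Fukunaga, W. Koontz. Application of the Karhunen–Loève expansion to feature selection and ordering. *IEEE Trans. Comput.*, 1970.

[9] P. Ghosal, M. Nutz, E. Bernton. Stability of entropic optimal transport and Schrödinger bridges. arXiv:2106.03670.

[10] P. Huber. Projection pursuit. *Ann. Statist.*, 1985.

[11] H. Janati, B. Muzellec, G. Peyré, M. Cuturi. Entropic optimal transport between unbalanced Gaussian measures has a closed form. *NeurIPS*, 2020.

[12] H. Lavenant, J. Luckhardt, G. Mordant, B. Schmitzer, L. Tamanini. The Riemannian geometry of Sinkhorn divergences. Preprint, 2024.

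[13] H. Liu, Y. Cai, Y.-L. Chen, P. Li. Ratio trace formulation of Wasserstein discriminant analysis. *NeurIPS*, 2020.

[14] G. Mordant. The entropic optimal (self-)transport problem. arXiv:2412.12007.

[15] G. Mulcahy, S. Pal. Diffusion approximations to Schrödinger bridges and the convergence of entropic potentials. arXiv:2609.22595.

[16] F.-P. Paty, M. Cuturi. Subspace robust Wasserstein distances. *ICML*, 2019.

[17] D. M. Roh, Z. Bai, R.-C. Li. A bi-level nonlinear eigenvector algorithm for Wasserstein discriminant analysis. arXiv:2211.11891.

[18] M. Sander, P. Ablin, M. Blondel, G. Peyré. Sinkformers: Transformers with doubly stochastic attention. *AISTATS*, 2022.

[19] H. Zhang, C. Guan, Y. Li. A linear discriminant analysis method based on mutual information maximization. *Pattern Recognition*, 2011.

## 6 Proof of Theorem 1. (Limiting Dynamics)

Using each optimal plan as a competitor at the other point gives

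$$\lambda\langle\Pi'-\Pi,C^{cc'}(P')\rangle\le F^{cc'}_\lambda(P')-F^{cc'}_\lambda(P)\le\lambda\langle\Pi'-\Pi,C^{cc'}(P)\rangle.\tag{3}$$

Since $C^{cc'}$ is continuous, $F^{cc'}_\lambda$ is $C^1$ and

$$\operatorname{grad}F^{cc'}_\lambda=2\lambda\,C^{cc'}_{21}.\tag{4}$$

**Lemma 1.** *Under A1, $h$ is $C^1$ and $R$ is continuous. Uniformly on $\mathbb G$, as $\lambda\to\infty$,*

$$2\lambda W_{11}\to I,\qquad 2\lambda W_{21}\to\operatorname{grad}h,\qquad W_{22}\to2R.$$

*Proof.* It suffices to treat one class $\mu$, with density $f$, score $\rho=\nabla f/f$ and matrix $C=C^{cc}$. Let $(X,X')$ follow the optimal self-coupling. Write $y=P^Tx$ and $Y=P^TX$, and let $f_P$ be the density of $Y$. Let $E_P$ be conditional expectation given $Y$, an orthogonal projection of $L^2(\mu)$.

*Step 1: an exact identity.* Let $\gamma(y)=(\lambda/\pi)^{p/2}e^{-\lambda|y|^2}$. The usual factorization of entropic plans, together with symmetry, shows that the plan has density $\gamma(y-y')/(b(y)b(y'))$ with respect to $\mu\otimes\mu$. Here $b=\gamma*a$ and $a=f_P/b$.

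Write $\gamma=\gamma_0*\gamma_0$ with $\gamma_0$ Gaussian. The plan has mass one, so $\|\gamma_0*a\|_{L^2(dy)}=1$. Hence $b$ is finite, smooth and positive everywhere, and

$$\beta:=\nabla\log b(Y)=2\lambda\,\mathbb E[Y'-Y\mid X]\in L^2(\mu).$$

Let $Kg=\mathbb E[g(X')\mid X]$. This is a self-adjoint contraction with $K=KE_P=E_PK$. It is positive semidefinite because $\gamma=\gamma_0*\gamma_0$.

The conditional density of $X'$ given $X=x$ is $k_x(x')=f(x')\gamma(y-y')/(b(y)b(y'))$. For $\mu$-almost every $x$, its weak gradient

$$\nabla k_x=k_x\big[\rho(x')-P\beta(x')-2\lambda P(y'-y)\big]$$

is integrable, and therefore integrates to zero. This gives $KP^T\rho=K\beta+\beta$, that is,

$$\beta=(I+K)^{-1}KP^T\rho.\tag{5}$$

By symmetry of the plan,

$$2\lambda\,CP=-2\,\mathbb E[X\beta^T],\qquad C=2\,\mathbb E[X(X-KX)^T].\tag{6}$$

Since $\|\beta\|_2\le\|\rho\|_2/2$, we get $\mathbb E|Y-Y'|^2=O(1/\lambda)$ uniformly in $P$.

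*Step 2: $P\mapsto E_P$ is strongly continuous.* Let $P_n=O_nP$ with orthogonal $O_n\to I$. For bounded $g$ we have $\|E_{P_n}g\|_2^2=\int u_n^2/v_n\,dy$, where $u_n$ and $v_n$ are the $y$-marginals of $(gf)\circ O_n$ and $f\circ O_n$. These marginals converge in $L^1$, and $u^2/v$ is Lipschitz on $\{|u|\le\|g\|_\infty v\}$. So $\langle g,E_{P_n}g\rangle\to\langle g,E_Pg\rangle$. Polarization and density give weak operator convergence, which for orthogonal projections implies strong convergence. In particular, $R$ is continuous.

*Step 3: the limit.* Let $P_n\to P$ and $\lambda_n\to\infty$. If $g$ is a bounded Lipschitz function of $P^Tx$, Step 1 gives $K_ng\to g$. If $E_Pg=0$, then $\|K_ng\|_2\le\|E_{P_n}g\|_2\to0$. Hence $K_n\to E_P$ strongly, and so $(I+K_n)^{-1}K_n\to\frac12E_P$ strongly.

By (5), (6) and compactness, uniformly in $P$,

$$2\lambda\,CP\to-\mathbb E[(E_PX)\rho^T]P,\qquad C\to2\,\mathbb E\operatorname{Cov}(X\mid Y).$$

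Since $P^TE_PX=P^TX$ and $\mathbb E[X\rho^T]=-I$, we obtain $2\lambda C_{11}\to I$.

*Step 4: the entropy.* The density $f_P$ has finite variance and square-integrable score $E_PP^T\rho$, so $h(P)$ is finite. The logarithm of the plan's density is

$$\log\frac{a(y')}{b(y)}+\log\gamma(y-y')-\log f_P(y').$$

Taking expectations gives

$$F^{cc}_\lambda(P)-\tfrac p2\log\tfrac\lambda\pi-h(P)=\mathbb E\,\mathrm{KL}\big(\operatorname{Law}(Y'\mid Y)\,\big|\,\gamma(\cdot-Y)\big).$$

By the Gaussian logarithmic Sobolev inequality, the right side is at most

$$\frac{\mathbb E|\nabla\log a(Y')|^2}{4\lambda}=\frac{\|(I+K)^{-1}E_PP^T\rho\|_2^2}{4\lambda}\le\frac{\|\rho\|_2^2}{4\lambda}.$$

So $F^{cc}_\lambda-\frac p2\log\frac\lambda\pi\to h$ uniformly. Its gradients (4) converge uniformly by Step 3. Therefore $h$ is $C^1$ and $2\lambda C_{21}\to\operatorname{grad}h$. □

**Lemma 2.** *Under A1, $B$ is well defined and continuous, $C_bP\to B$ uniformly, and $\operatorname{grad}w=2B_2$.*

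*Proof.* Fix a pair of classes. By Brenier's theorem, the optimal coupling of $Y=P^TX$ and $Y'=P^TX'$ is unique, and each is a function of the other. In

$$\mathbb E[(X-X')(Y-Y')^T]=\mathbb E[X(Y-Y')^T]+\mathbb E[X'(Y'-Y)^T],$$

the first integrand is thus a fixed function of $X$, and the second of $X'$. So $B$ is well defined.

Let $P_n\to P$ and $\lambda_n\to\infty$, and take a weak subsequential limit of the plans. Second moments converge because the marginals are fixed. The limit has projected cost at most that of any coupling with finite relative entropy. Such couplings are weakly dense, by block approximation [5]. The limit is therefore optimal after projection, and $C_b(P_n)P_n\to B(P)$.

The same argument for unregularized plans shows that $B$ is continuous. The unregularized form of (3) then gives $\operatorname{grad}w=2B_2$. □

*Proof of Theorem 1.* The lemmas give the regularity claims and the limit of $J_{rt}$. In the basis $[P,Q]$, write $C_w=\widehat W\operatorname{diag}(2\tau I,I)$. By Lemma 1,

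$$\widehat W\to\begin{pmatrix}I&0\\ \operatorname{grad}h&2R\end{pmatrix}.$$

Hence $G=\widehat W^{-1}C_b$ is bounded, and uniformly

$$G_{11}\to B_1,\qquad G_{21}\to(2R)^{-1}\big(B_2-(\operatorname{grad}h)B_1\big).$$

Now $2\tau C_w^{-1}C_b=\operatorname{diag}(I,2\tau I)\,G$. This matrix preserves $\operatorname{span}(P+\tau QZ)$ exactly when

$$Z=\big(2G_{21}+2\tau G_{22}Z-\tau ZG_{12}Z\big)G_{11}^{-1}.$$

For small $\tau$, uniformly on $\mathcal S$, the right side is a contraction of a fixed large ball. Its fixed point is $V_\lambda=2G_{21}G_{11}^{-1}+O(\tau)$, which tends to $V$.

The eigenvalues on this subspace are those of $G_{11}+\tau G_{12}V_\lambda$, and stay away from zero. The others are those of $2\tau G_{22}-\tau V_\lambda G_{12}$, and are $O(\tau)$. All are positive, so the subspace is $P^+$. Finally, a solution has $G_{21}=0$, hence $V_\lambda=0$ and $P^+=P$. □

## 7 Proof of Theorem 2. (Entropy Power Criterion)

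If $p=1$, then $B_1=w$ and Lemma 2 applies. In the location–scale case, couple all classes through the same $X^0$. This is optimal after every projection, and gives $B=SP$ for the constant matrix

$$S=\operatorname{avg}_{c<c'}\big[(m_c-m_{c'})(m_c-m_{c'})^T+(s_c-s_{c'})^2\operatorname{Cov}X^0\big].$$

In both cases $\operatorname{grad}\frac12\log\det B_1=B_2B_1^{-1}$, so $V=R^{-1}\operatorname{grad}\Psi$.

**(a)** The function $e^{2\Psi}$ extends continuously by zero to $\mathbb G$, so superlevel sets of $\Psi$ are compact. Also $R\preceq\|\bar\Sigma\|I$. By Theorem 1, uniformly on any superlevel set,

$$\Psi(P^+)-\Psi(P)\ge\tau\big(\|\operatorname{grad}\Psi(P)\|^2/\|\bar\Sigma\|-o(1)\big).$$

For large $\lambda$, each step with $\|\operatorname{grad}\Psi\|>\delta$ therefore gains at least $\delta^2/(8\lambda\|\bar\Sigma\|)$. This proves (a).

**(b)** Each superlevel set contains finitely many critical points. Choose a noncritical value $v<\min_{\mathcal S}\Psi$. Near $\{\Psi=v\}$ every step increases $\Psi$, and all steps have length $O(\tau)$. So $\{\Psi\ge v\}$ is invariant for small $\tau$.

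Shrink $\delta$ so that the $2\delta$-balls around its critical points are disjoint and lie inside it. Crossing a shell between radii $\delta/2$ and $\delta$ takes at least a constant times $1/\tau$ steps. Those steps gain in total at least some $\omega>0$ independent of $\tau$.

Choose inner balls, of radius below $\delta/2$, on which $\Psi$ varies by less than $\omega/4$. For small $\tau$, every step outside the inner balls gains at least a constant times $\tau$. So the inner balls are visited infinitely often.

Suppose an excursion from the inner ball at $P_*$ goes beyond distance $\delta$ and next enters the inner ball at $P_{**}$. Then $\Psi(P_{**})\ge\Psi(P_*)+\omega/2-O(\tau)>\Psi(P_*)$. There can be only finitely many such excursions, which proves (b).

**(c)** For classes $\mathcal N(m,\Sigma)$ and $\mathcal N(m',\Sigma')$, put $A=P^T\Sigma P$, $A'=P^T\Sigma'P$ and $\phi(x)=\sqrt{x+\tau^2}-\tau$. By [11, Theorem 1], the projected plan is Gaussian with cross-covariance $\phi(AA')$. Given $(Y,Y')$, the vectors $X$ and $X'$ are independent with their original conditional laws. Hence

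$$\begin{gathered}C^{cc'}=(m-m')(m-m')^T+\Sigma+\Sigma'-\Gamma-\Gamma^T,\\ \Gamma=\Sigma PA^{-1}\phi(AA')A'^{-1}P^T\Sigma'.\end{gathered}\tag{7}$$

In particular,

$$C^{cc}P=2\Sigma PA^{-1}\psi(A),\qquad\psi(x)=x+\tau-\sqrt{x^2+\tau^2}.\tag{8}$$

Both $\phi$ and $\psi/\tau$ are smooth at $\tau=0$. So $G$, and by the implicit function theorem $V_\lambda$, are smooth in $(P,\tau)$ up to $\tau=0$.

Use the chart $Z\mapsto\operatorname{span}(P_*+Q_*Z)$ at a critical point with Hessian $\mathsf H$. The step is $Z\mapsto Z+\tau\mathsf v(Z,\tau)$, where $\mathsf v$ is smooth, $\mathsf v(0,0)=0$ and $\partial_Z\mathsf v(0,0)=R^{-1}\mathsf H$ is invertible. Hence there is a fixed point $Z_\tau=O(\tau)$.

By (b), we may assume the orbit stays within an arbitrarily small $\delta$ of $P_*$. The error $e=Z-Z_\tau$ then satisfies

$$e^+=e+\tau R^{-1}\mathsf He+O\big(\tau(\delta+\tau)\|e\|\big).$$

For small $\delta$ and $\tau$, it follows that $\langle e^+,\mathsf He^+\rangle-\langle e,\mathsf He\rangle\ge c_0\tau\|e\|^2$ with $c_0>0$. The quadratic form is bounded along the orbit, so $\sum_k\|e_k\|^2<\infty$ and the orbit converges.

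The linearization at $Z_\tau$ is $I+\tau R^{-1}\mathsf H+O(\tau^2)$. Since $R^{-1}\mathsf H$ is diagonalizable with real eigenvalues, the stated spectral radius follows. □

## 8 Proof of Theorem 3. (Solvability)

If $p(d-p)$ is even, $\mathbb G$ has Euler characteristic $\binom{\lfloor d/2\rfloor}{\lfloor p/2\rfloor}\ne0$. By the Poincaré–Hopf theorem, the field (2) has a zero.

Otherwise $d=2m$ and $p$ is odd. Our classes will be indexed by parameters $D_c$ that run through pairs $\pm D_j$. With $\nu=4/(N-1)$,

$$\operatorname{avg}_{c<c'}(D_c-D_{c'})^{\otimes2}=\nu\sum_jD_j^{\otimes2}.\tag{9}$$

### 8.1 The case $p\ge3$

The next two lemmas hold for all $2\le p<d=2m$. Identify $\mathbb R^d$ with $\mathbb C^m$, and let $J$ be multiplication by $i$. Let $\mathcal H$ be the space of real symmetric matrices commuting with $J$, that is, the Hermitian maps. The circle action $P\mapsto e^{sJ}P$ has velocity $\xi=J_{21}$, which vanishes exactly at complex subspaces.

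For $q=\sum_jD_j\otimes D_j$ put $S_q=\sum_jD_j\Pi D_j$, and extend linearly to $q\in\operatorname{Sym}^2\mathcal H$. Fix $H\in\mathcal H$ by $Hz=(iz_2,-iz_1,0,\dots,0)$, and define

$$M_q=(S_q)_{11},\qquad L_q=(S_q)_{21},\qquad \ell_q=\langle\xi,H_{21}M_q\rangle,\qquad f_q=\operatorname{tr}M_q.$$

Then $\operatorname{grad}f_q=4L_q$, and both $f_q$ and $\ell_q$ are circle invariant.

**Lemma 3.** *For the classes $\mathcal N(0,I+\epsilon(H\pm D_j))$ with $D_j\in\mathcal H$, every solution satisfies $\|L_q\|+|\ell_q|=O(\epsilon)$, uniformly in $\lambda>0$.*

*Proof.* By (7),

$$\Delta P=\operatorname{avg}_{c<c'}\Big\{\Sigma PA^{-1}\big[\phi(A^2)-\phi(AA')\big]+\Sigma'PA'^{-1}\big[\phi(A'^2)-\phi(A'A)\big]\Big\}.$$

Write $A=I+\epsilon a$ and $A'=I+\epsilon a'$, and expand $\phi$ at $1$. Every Taylor coefficient of positive order has modulus at most $\phi'(1)$, so the following errors are uniform in $\tau$:

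$$\phi(A^2)-\phi(AA')=\phi'(1)\big[\epsilon(a-a')+O(\epsilon^2)\big],$$

$$\phi(A^2)+\phi(A'^2)-\phi(AA')-\phi(A'A)=\phi'(1)\big[\theta\epsilon^2(a-a')^2+O(\epsilon^3)\big].$$

Here $\theta=1+\phi''(1)/\phi'(1)=1-\frac1{2(1+\tau^2)}\in[\frac12,1]$. Using $Q^T\Sigma P=\epsilon(H+D_c)_{21}$ and (9), we obtain

$$\Delta_{21}=\nu\phi'(1)\epsilon^2\big[L_q+O(\epsilon)\big],\qquad\Delta_{11}=\nu\phi'(1)\epsilon^2\big[\theta M_q+O(\epsilon)\big].\tag{10}$$

The function $\psi$ is increasing and concave with $\psi(0)=0$, so $|\psi(x)/\psi(1)-1|\le|x-1|$. By (8), again uniformly,

$$W_{21}W_{11}^{-1}=\epsilon H_{21}+O(\epsilon^2).\tag{11}$$

At a zero of (2), these expansions give $L_q=O(\epsilon)$.

Each class is circle invariant, hence so is each $F^{cc'}_\lambda$. By (4), $\langle\xi,\Delta_{21}\rangle=0$ exactly. Pairing (2) with $\xi$ and dividing by $\nu\phi'(1)\epsilon^3$ gives $\theta\ell_q=O(\epsilon)$. □

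The circle symmetry makes the system $L_q=0$, $\ell_q=0$ overdetermined.

**Lemma 4.** *For a dense set of $q$, no non-complex $P$ satisfies both $L_q=0$ and $\ell_q=0$.*

*Proof.* Let $n=p(d-p)$ and $k=\dim\operatorname{Sym}^2\mathcal H$.

*Step 1: at every non-complex $P$, the map $q\mapsto L_q$ has image $\xi^\perp$.* The image lies in $\xi^\perp$ because $f_q$ is invariant. Conversely, let $Z$ be orthogonal to the image, and put $\dot\Pi=QZP^T+PZ^TQ^T$. Then $\operatorname{tr}(\dot\Pi S_q)=0$ for all $q$.

Taking $q=D\otimes I+I\otimes D$ gives $\operatorname{tr}(\dot\Pi D)=0$ for all $D\in\mathcal H$. So $\dot\Pi$ is antilinear: $\dot\Pi z=U\bar z$ with $U$ complex symmetric. Write the antilinear part of $\Pi$ as $z\mapsto U_0\bar z$, where $U_0\ne0$.

Taking $q=D\otimes D$ with $D=vv^*$ gives

$$\operatorname{Re}\big[(v^*U\bar v)\,\overline{(v^*U_0\bar v)}\big]=0.$$

The rational function $z^TUz/z^TU_0z$ thus takes only imaginary values, and is constant by the open mapping theorem. Hence $U\in i\mathbb RU_0$. This means $\dot\Pi\in\mathbb R(J\Pi-\Pi J)$, that is, $Z\in\mathbb R\xi$.

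*Step 2: at some $P$, the map $q\mapsto(L_q,\ell_q)$ has rank $n$.* By Step 1, it suffices to find $P$ and $q$ with $L_q=0$ and $\ell_q\ne0$. Take $P$ to be the sum of a subspace of $\mathbb C^2$, of real dimension 2 or 3, and a complex subspace of $\mathbb C^{m-2}$. Take $q=D\otimes D'+D'\otimes D$, with $D,D'$ supported on $\mathbb C^2$ and $D(z_1,z_2)=(z_2,z_1)$. Only $\mathbb C^2$ contributes, and

$$L_q=D_{21}D'_{11}+D'_{21}D_{11},\qquad M_q=D_{11}D'_{11}+D'_{11}D_{11}.$$

For odd $p$, use the basis $(1,0),(0,1),(0,i)$, the normal $(i,0)$, and $D'=\operatorname{diag}(1,0)$. Then $L_q=0$, $M_q=e_1e_2^T+e_2e_1^T$, $\xi=e_1^T$ and $H_{21}=e_2^T$. So $\ell_q=1$.

For even $p$, put $c=\cos\frac\pi8$ and $s=\sin\frac\pi8$. Use $P\zeta=(c\zeta,s\bar\zeta)$ and $Q\zeta=(-s\zeta,c\bar\zeta)$ for $\zeta\in\mathbb C$, and $D'=\operatorname{diag}(1,-1)$. With $\chi$ denoting conjugation,

$$D_{11}=D_{21}=\frac\chi{\sqrt2},\qquad D'_{11}=-D'_{21}=\frac1{\sqrt2},\qquad\xi=\frac{-i}{\sqrt2},\qquad H_{21}=\frac{i\chi}{\sqrt2}.$$

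So $L_q=0$, $M_q=\chi$ and $\ell_q=-1$.

*Step 3: counting dimensions.* The map in Step 2 can be written with coefficients polynomial in $\Pi$. Its rank is therefore $n$ outside an algebraic subset of $\mathbb G$ of dimension at most $n-1$. At non-complex points of that subset, its rank is $n-1$.

Consider the semialgebraic set of pairs $(P,q)$ with $P$ non-complex, $L_q=0$ and $\ell_q=0$. Its dimension is at most

$$\max\{n+(k-n),\ (n-1)+(k-n+1)\}=k.$$

Every nonempty fiber of its projection to $q$ contains a circle orbit. The projection thus has dimension at most $k-1$, and its complement is dense. □

If $p$ is odd, no $p$-plane is complex. Choose a positive definite $q$ from Lemma 4, and write $q=\sum_{j=1}^{m^2}D_j\otimes D_j$. By compactness, $\|L_q\|+|\ell_q|$ has a positive minimum on $\mathbb G$. For small $\epsilon$, Lemma 3 excludes solutions for every $\lambda>0$.

### 8.2 The case $p=1$

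Use coordinates $x=(s_1,t_1,\dots,s_m,t_m)$. Let $g_i=s_i^2+2t_i^2$, and define $\Sigma$ by $x^T\Sigma x=\sum_ig_i$. Put

$$\Phi=\sum_i\big(19s_it_i-15s_i^3t_i-21s_it_i^3\big)+k_0(x^T\Sigma x)^2+k_1\sum_ii\,g_i.$$

The form $(x^T\Sigma x)^2$ is a positive combination of the squares of all quadratic monomials. So for large $k_0$ and $k_1$ we can write

$$\Phi=\sum_j\big[(u_j^Tx)^2+(x^TD_jx)^2\big]$$

with vectors $u_j$ and symmetric matrices $D_j$. Fix such a $k_0$.

We claim that for large $k_1$, no unit vector satisfies $\nabla\Phi(x)\in\mathbb R\Sigma x$. The derivation $\partial=\sum_i(s_i\partial_{t_i}-2t_i\partial_{s_i})$ annihilates each $g_i$. So such a vector has $\partial\Phi(x)=0$, and $\partial\Phi$ does not depend on $k_1$.

Any limit point of such vectors as $k_1\to\infty$ satisfies $\nabla\sum_iig_i\in\mathbb R\Sigma x$. It therefore lies in a single plane $(s_i,t_i)$. On the unit circle of that plane,

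$$\partial\Phi=19(s^2-2t^2)(s^2+t^2)-15(s^4-6s^2t^2)-21(3s^2t^2-2t^4)=4(s^2+t^2)^2=4.$$

This contradiction proves the claim.

Now take the classes $\mathcal N(\pm\epsilon\sqrt\lambda\,u_j,\ \Sigma\pm\epsilon D_j)$, with matching signs and with $\epsilon>0$ fixed so that the covariances are positive definite. As $\lambda\to0$ we have $\phi(y)=2\lambda y+O(\lambda^3)$. By (7) and (9), uniformly on the unit sphere,

$$\lambda^{-1}\Delta x\to\tfrac12\nu\epsilon^2\nabla\Phi(x),\qquad C_wx\to2\Sigma x.$$

A solution has $\Delta x\in\mathbb RC_wx$, so none exists for small $\lambda$. Multiplying the data by $r$ and dividing $\lambda$ by $r^2$ preserves the solutions. This gives an example for any prescribed $\lambda>0$. □

## 9 Proof of Theorem 4. (No Criterion for $p\ge2$)

Use the classes of Lemma 3 with $q$ positive definite. The $D_j$ then span $\mathcal H$, which contains $I$, so $M_q\succ0$ everywhere. Let $\lambda\to\infty$ in (10) and (11), and note that $R=I+O(\epsilon)$. For small $\epsilon$ this gives

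$$\mathbb G_+=\mathbb G,\qquad V=2L_qM_q^{-1}+O(\epsilon).$$

For odd $p$, take $\mathcal T=\mathbb G$ and the example of Section 8.1.

For even $p$, let $q_0$ be the average of $vv^*\otimes vv^*$ over unit vectors $v\in\mathbb C^m$. It is positive definite. Write $\Pi z=\Pi_0z+U_0\bar z$. With complex traces, $\operatorname{tr}\Pi_0=p/2$ and $\|\Pi_0\|_F^2+\|U_0\|_F^2=p/2$. The fourth moments of the sphere give

$$f_{q_0}=2\,\mathbb E_v\big[(v^*\Pi_0v)^2+|v^*U_0\bar v|^2\big]=\frac2{m(m+1)}\Big(\frac{p^2}4+\frac p2+\|U_0\|_F^2\Big).$$

So $f_{q_0}$ attains its minimum $f_*$ exactly on the complex subspaces, which form a null set.

Choose $s>0$ such that $\{f_{q_0}\ge f_*+4s\}$ has measure at least $1-\eta$. Choose a positive definite $q$ from Lemma 4 with $|f_q-f_{q_0}|<s$ on $\mathbb G$, and a regular value $r\in(f_*+s,f_*+3s)$ of $f_q$. Then $\mathcal T=\{f_q\ge r\}$ has measure at least $1-\eta$ and contains no complex subspace. By Lemmas 3 and 4 and compactness, it contains no solution when $\epsilon$ is small.

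On $\{f_q=r\}$, for small $\epsilon$,

$$\langle\operatorname{grad}f_q,V\rangle=8\operatorname{tr}(L_qM_q^{-1}L_q^T)+O(\epsilon)>0.$$

Fix such an $\epsilon$. By Theorem 1, for large $\lambda$ every step near this level set increases $f_q$, and all steps have length $O(\tau)$. Hence $\mathcal T$ is invariant. □

## 10 Proof of Corollary 1. (Finite Samples)

Almost surely the empirical measures converge in $\mathcal W_2$. By the joint continuity in Section 2.1, the empirical matrices $C_b$, $C_w$ and the field (2) converge uniformly on $\mathbb G$. A compact set without solutions therefore remains without solutions for large $n$.

On the compact sets used above, the eigenvalue gap of Theorem 1 makes the empirical step converge uniformly to the population step. The proofs of Theorem 2(a,b) and of the invariance in Theorem 4 require only that $\tau$ and $\sup\|V_\lambda-V\|$ lie below fixed thresholds. They therefore apply to the empirical iteration for all large $n$. □
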